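# Speed Limits for Learning Committors from Controlled Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pharos method learns committor functions from trajectory segments generated under arbitrary controls and temperatures. Here we ask which sampling dynamics is best, and how much it gains over unbiased equilibrium dynamics. Let $T$ be the segment length and $1/\lambda$ the time the system needs to commit to either basin. We prove that every sampler gives the Pharos loss a condition number of at least $2/(\lambda T)$ in the norm that measures rate errors. This bound grows exponentially with the depth of a metastable intermediate. For overdamped dynamics with $\lambda T\le1$ it is the exact optimum. It is attained by conditioning trajectories *never to commit*, and equilibrium dynamics misses it by at most one. Detaching the target lowers the equilibrium condition number to at most two, but introduces a second limit. For short segments, any bias potential that accelerates commitment more than fourfold makes the update diverge on a fixed one-parameter model containing the committor, and the constant four is sharp. For general controls, including underdamped dynamics, stability restricts the speed-up to grow linearly with the control cost, provided the cost per segment stays bounded.

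## 1 Introduction

The committor is the probability of reaching a product basin $B$ before a reactant basin $A$, and it determines reactive currents and rates [1]. Measuring it directly requires following trajectories until they commit. An intermediate state between the basins can make this wait very long, which motivates methods that learn from short pieces of trajectories.

One family of methods uses Itô's formula to obtain a residual that vanishes along every path. It includes the diffusion loss [2], value matching [3], a loss of Pigeon, Stoltz and Lelièvre [4], and Pharos, introduced by He et al. [5]. The Pharos residual remains valid under any sampling drift and noise level. He et al. use this freedom to steer, heat and restart their simulations. They prove first-order optimality of the loss for nondegenerate noise, and they train with a variant whose endpoint target is detached.

Because every sampler is consistent, the choice of sampler is an optimization problem. To our knowledge it has not been posed. The closest results concern temporal difference learning. Cheng and Weare [6] relate the conditioning of the on-policy tabular problem to the escape time, and show that statistical errors can nevertheless be small. Ollivier [7] identifies reversible on-policy learning with gradient descent in a Dirichlet norm. Off-policy learning can diverge on constructed examples [8, 9], and sufficient conditions for convergence restrict the sampling distribution [10] or the discount factor [11]. These works do not optimize over sampling dynamics or determine how much acceleration is compatible with stability.

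Here we answer both questions for Pharos. We find the best conditioning available to any combination of controls, temperatures, restarts and weights, together with a sampler that attains it in the overdamped case. We then show that the detached update avoids this limit at equilibrium, and we bound the acceleration it tolerates. All constants are independent of the dimension and the potential.

## 2 Results

### The commitment time sets the scale

Let $\mathcal L$ be the generator of overdamped or underdamped Langevin dynamics, with Gibbs measure $\pi$, and let $\Omega$ be the complement of $A\cup B$. The committor $q$ solves $\mathcal Lq=0$ in $\Omega$. Pharos simulates

$$dZ_t=\widetilde b_t\,dt+\sqrt{\kappa_t}\,\sigma\,dW_t \tag{1}$$

and assigns to a candidate $q+\eta$ the loss

$$\mathcal J(\eta)=\mathbb E\big[R(\eta)^2\big],\qquad R(\eta)=\int_I\kappa_t\,\mathcal L\eta(Z_t)\,dt, \tag{2}$$

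where $I$ is a trajectory segment. We require $\int_I\kappa_t\,dt\le T$, so that merely rescaling time gains nothing.

The slowest part of the problem is described by the principal Dirichlet eigenpair,

$$\mathcal L\phi=-\lambda\phi,\qquad \phi>0\text{ in }\Omega,\qquad \sup\phi=1. \tag{3}$$

We call $1/\lambda$ the *commitment time* and $\{\phi\ge1/2\}$ the *trap*. In the overdamped case, a well of depth $\Delta$ inside $\Omega$ gives $\lambda\le e^{-\beta\Delta+o(\beta)}$ at inverse temperature $\beta$.

We measure errors by $\mathcal E(\eta)=-\int_\Omega\eta\,\mathcal L\eta\,d\pi$. For overdamped dynamics this is exactly the error in the variational estimate of the reaction rate $\nu$:

$$\beta^{-1}\int_\Omega|\nabla(q+\eta)|^2\,d\pi=\nu+\mathcal E(\eta). \tag{4}$$

The condition number $\mathcal K$ of a sampler is the ratio of the supremum to the infimum of $\mathcal J/\mathcal E$.

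### The optimal sampler never commits

We allow any drift, noise multiplier and initial law. Segments may be selected and weighted after the whole trajectory has been seen, and the integrand in Eq. (2) may carry a smooth weight $w(Z_t)$. Every such sampler satisfies

$$\mathcal K\ \ge\ \frac{2}{\lambda T} \tag{5}$$

(Proposition S1). The reason is that noise makes rapidly oscillating errors visible wherever trajectories spend time, whatever the drift. A sampler therefore cannot give more weight to the slow error $\phi$ without giving more weight to these fast errors too.

For overdamped dynamics with $\lambda T\le1$, equality holds for the control $u=\sigma^\top\nabla\log\phi$, run at stationarity with weight $w=1/\phi$. This control keeps trajectories away from both basins forever. By contrast, the control $\sigma^\top\nabla\log q$ used in Pharos drives them into a basin. Even the optimal control gains very little, since unbiased equilibrium segments give

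$$\mathcal K\ \le\ \frac{2}{\lambda T}+1. \tag{6}$$

For underdamped dynamics $\mathcal E$ is degenerate, so we add a multiple of the squared $L^2$ error. The lower bound persists. With coefficient $1/T$, unbiased equilibrium segments are asymptotically within a factor of three of optimal as $\lambda\to0$.

The bound also affects accuracy. In the overdamped case, every sampler with a finite, positive definite loss admits a one-parameter model whose loss minimizer overestimates the rate by a factor of two. The same model contains a function with relative rate error below $2\lambda T$.

For scale, He et al. use segments of at most 60 fs for Trp-cage and report shooting trajectories longer than a microsecond [5]. A commitment time of 100 ns would put the bound in Eq. (5) near $3\times10^6$.

### Detaching the target removes the limit at equilibrium

On the model $q+\theta\eta$, the mean detached update is $\dot\theta=-\mathcal D(\eta)\,\theta$, where

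$$\mathcal D(\eta)=\mathbb E\big[R(\eta)^2-R(\eta)\,\eta(Z_{\rm end})\big]. \tag{7}$$

For overdamped equilibrium segments, the associated bilinear form is symmetric and

$$T\,\mathcal E\ \le\ \mathcal D\ \le\ 2T\,\mathcal E \tag{8}$$

for every $T$ and every potential (Proposition S2a). This extends Ollivier's observation [7] to the Pharos residual. Detaching the target thus achieves what no sampler can achieve for the undetached loss. Away from equilibrium, however, $\mathcal D(\eta)$ can be negative, and the committor then repels the update.

### More than fourfold acceleration destabilizes the detached update

Consider overdamped sampling in a modified potential, with Gibbs measure $\mu$ and commitment rate $\widetilde\lambda$. This covers bias potentials, force scaling and, after a time change, heating. Then

$$\lim_{T\to0}\frac{\mathcal D(\phi^2)}{T}\ \le\ \frac{4\lambda-\widetilde\lambda}{2}\int\phi^4\,d\mu \tag{9}$$

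(Proposition S2b). The single model $q+\theta\phi^2$ is therefore unstable for *every* such sampler with $\widetilde\lambda>4\lambda$, once segments are short enough. No smaller constant suffices.

The restriction concerns escape from intermediates, and barriers next to $A$ or $B$ can still be flattened. Among buffers proportional to $[q(1-q)]^\alpha\pi$ with $\alpha\ge0$, the short-segment form is nonnegative exactly when $\alpha\le1$ (Proposition S2c). The transition path ensemble has $\alpha=1$, so it lies at the boundary of stability.

### Stable speed-up is at most linear in the control cost

A similar limit holds at finite segment length, for both types of dynamics and for history-dependent controls. Let $S$ be the number of escapes from the trap per unit simulated time, divided by $\lambda$. Let $k$ be the control cost $\frac12\int|u|^2dt$ per escape, and let $\varepsilon$ bound the cost of a single segment. If $\lambda T\le1$ and the detached update is stable on one explicit model, then

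$$S\ \le\ C\,e^{8\varepsilon}\,(1+k) \tag{10}$$

with a universal constant $C$ (Proposition S3). The linear dependence on $k$ is optimal.

Without the stability requirement, a cost of order $\beta$ buys an exponentially large speed-up, in line with thermodynamic bounds on rate enhancement [12]. Under stability, an exponential speed-up requires either an exponential cost per escape or a cost of order $\beta$ within a single segment.

## 3 Discussion

We have shown that freedom in the sampling dynamics does not remove the commitment time from the Pharos objectives. It appears in the conditioning of the undetached loss and in the stability of the detached update. For an intermediate of depth $\Delta$, the relevant factor is $e^{\beta\Delta}$. The waiting times inside $A$ and $B$ do not enter.

These limits are compatible with the performance reported by He et al. They are worst-case statements over models and do not assert that a particular network diverges. They also concern exact expectations, so they leave room for controls to improve exploration and reduce variance. The default Pharos sampler is itself a special case. It selects the controls toward $B$ and $A$ with probabilities $q$ and $1-q$, so at the exact committor and unit gain its path law is the unbiased one.

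The results suggest using enhanced sampling to estimate the *equilibrium* detached update, with weights that undo the bias. The variance of such estimators remains to be analyzed. We also leave open the exact optimal condition number for underdamped dynamics, and uniqueness of the detached fixed point in function space.

## 4 Methods

**Dynamics.** The reference process is $dZ=b(Z)\,dt+\sigma\,dW$, with a smooth confining potential $U$ and invariant probability $\pi$. We treat two settings.

- **(O)** Overdamped: $b=-\nabla U$ and $\sigma=\sqrt{2/\beta}\,\mathrm{Id}$, with $\Omega$ bounded, smooth and connected.
- **(U)** Underdamped, in mass-weighted coordinates: $b=(v,-\nabla U-\gamma v)$, with noise $\sqrt{2\gamma/\beta}$ on the velocities. Here $\Omega=O\times\mathbb R^d$, with $O$ bounded, smooth and connected.

The basins are disjoint, closed and nonempty. Let $\tau$ be the hitting time of $A\cup B$, and let $P_tg(z)=\mathbb E_z[g(Z_t);\,t<\tau]$. This semigroup contracts $L^2(\Omega,\pi)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

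We use the following facts, which are classical in (O) and proved in [13] for (U). The semigroup preserves bounded continuous functions on $\Omega$, and $\sup_z\mathbb E_z\tau<\infty$. Equation (3) has a solution with $\lambda>0$ that is smooth in $\Omega$ and continuous on $\overline\Omega$. It vanishes on the *entry set*, which is $\partial\Omega$ in (O) and the part of $\partial\Omega$ with outward or tangential velocity in (U).

In (O), suppose the component of $\{U<U(z_0)+\Delta\}$ containing $z_0$ lies in $\Omega$. Inserting a cutoff of this component into the Rayleigh quotient gives the Arrhenius bound on $\lambda$ quoted above.

**Errors and norms.** Admissible errors form the space

$$\mathcal H=\Big\{\eta=\int_0^\infty P_tg\,dt:\ g\text{ bounded and continuous on }\Omega\Big\},\qquad \mathcal L\eta=-g .$$

By Dynkin's formula, $\mathcal H$ contains $\phi$ and $C_c^\infty(\Omega)$. Contractivity gives $\mathcal E(\eta)=\langle\eta,g\rangle\ge0$. On $C_c^\infty(\Omega)$, invariance of $\pi$ gives $\mathcal E(\eta)=\frac12\|\sigma^\top\nabla\eta\|^2$. For $c\ge0$, define

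$$\|\eta\|_c^2=\mathcal E(\eta)+c\|\eta\|^2,\qquad \Theta_c=\sup_{\eta\in\mathcal H\setminus\{0\}}\frac{\|\eta\|_c^2}{\|\mathcal L\eta\|^2}\ \ge\ \frac{\lambda+c}{\lambda^2}.$$

The inequality follows by taking $\eta=\phi$.

**Samplers.** A sampler has three components:

1. A process (1) with progressively measurable coefficients, such that $\kappa_t>0$ and $|\widetilde b_t|+\kappa_t$ is almost surely locally integrable.
2. Countably many random intervals $I_j=[s_j,t_j]$ with random weights $\omega_j\ge0$. We require $Z\in\Omega$ on $(s_j,t_j)$ and $\int_{I_j}\kappa_t\,dt\le T$. The intervals and weights need not be adapted.
3. A smooth function $w$ on $\Omega$.

Its loss and weighted occupation measure $m$ are given by

$$\mathcal J(\eta)=\mathbb E\sum_j\omega_j\Big(\int_{I_j}\kappa_t\,(w\mathcal L\eta)(Z_t)\,dt\Big)^2,\qquad \int\psi\,dm=\mathbb E\sum_j\omega_j\int_{I_j}\kappa_t\,(w^2\psi)(Z_t)\,dt .$$

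Pharos has $w=1$. The condition number $\mathcal K_c$ is the infimum of $C_2/C_1$ over positive constants with $C_1\|\eta\|_c^2\le\mathcal J(\eta)\le C_2\|\eta\|_c^2$ on $\mathcal H$. It is infinite if no such constants exist, and $\mathcal K=\mathcal K_0$.

The *equilibrium sampler of length $s$* cuts a stationary reference trajectory on $[0,s]$ at its visits to $A\cup B$. It keeps every piece in $\Omega$, with unit weights. We denote its loss by $\mathcal J_s$.

In (O), the *conditioned sampler* uses the segment $[0,T]$, the weight $w=1/\phi$, and the stationary diffusion with drift $b+\sigma\sigma^\top\nabla\log\phi$ and $\kappa=1$. This is the process conditioned to remain in $\Omega$ [14]. Its semigroup is $g\mapsto e^{\lambda t}\phi^{-1}P_t(\phi g)$, and its invariant law is proportional to $\phi^2\pi$.

**Detached update.** Here $w=\omega_j=1$. Features are $C^2$ in $\Omega$, bounded and continuous on $\overline\Omega$, and zero on the entry set. Let $R_j$ be the residual (2) on $I_j$, and set $Q_j=\eta(Z_{t_j})-R_j(\eta)$.

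Since $R_j(q)=0$, the detached loss of [5] on the model $q+\theta\eta$ equals $\mathbb E\sum_j\big(\bar\theta\,\eta(Z_{t_j})-\theta Q_j\big)^2$, where $\bar\theta$ is the detached parameter. Half its $\theta$-derivative at $\bar\theta=\theta$ is $\mathcal D(\eta)\theta$, where $\mathcal D(\eta)=\mathcal D(\eta,\eta)$ and

$$\mathcal D(\eta,\xi)=\mathbb E\sum_jR_j(\eta)\big[R_j(\xi)-\xi(Z_{t_j})\big].$$

A moving-average target $\dot{\bar\theta}=r(\theta-\bar\theta)$ does not repair a negative $\mathcal D(\eta)$. The resulting planar system has determinant $r\mathcal D(\eta)<0$, so it is a saddle for every $r>0$.

# Supplementary Information

## S1 Optimal conditioning of the undetached loss

We first show that an upper bound on the loss limits the occupation measure, regardless of the drift. The lower bound on the condition number follows, and we then match it.

We use Jacod's stable limit theorem [15, Theorem IX.7.3] in the following form. Let $M^n$ be stochastic integrals with respect to $W$. Suppose that, for every $t$, $[M^n]_t\to\int_0^t\upsilon_s^2\,ds$ and $[M^n,W]_t\to0$ in probability. Then $M^n$ converges stably in law, as a continuous process, to $\int\upsilon\,dW'$. Here $W'$ is a Brownian motion independent of the original probability space.

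**Lemma S1.** *If a sampler satisfies $\mathcal J(\eta)\le C_2\|\eta\|_c^2$ on $C_c^\infty(\Omega)$, then $m\le\frac12C_2\,\pi$.*

*Proof.* Fix $\psi\in C_c^\infty(\Omega)$ and a vector $\ell$ with $|\sigma^\top\ell|=1$. Set

$$\eta_n(z)=n^{-1}\psi(z)\sin(n\,\ell\cdot z),\qquad \chi=w\psi,\qquad y_t=\ell\cdot Z_t .$$

The Riemann–Lebesgue lemma gives $\|\eta_n\|_c^2\to\frac14\int\psi^2d\pi$.

Since $d[y]_t=\kappa_t\,dt$ with $\kappa_t>0$, the occupation formula shows that $y$ spends no time in Lebesgue null sets. For any locally integrable process $\alpha$, the image of $\alpha_s\,ds$ under $y$ therefore has a density. Applying the Riemann–Lebesgue lemma again,

$$\int_0^t\alpha_s\cos(ny_s)\,ds\to0\quad\text{almost surely}. \tag{S1}$$

The convergence is locally uniform in $t$, by equicontinuity.

Apply Itô's formula to $(w\eta_n)(Z_t)$, which tends to zero uniformly. Its drift and $\kappa_t(w\mathcal L\eta_n)(Z_t)$ have the same leading term, $-\frac n2\kappa_t\chi(Z_t)\sin(ny_t)$. Their difference is

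$$\alpha_t\cos(ny_t)+O\big((\kappa_t+|\widetilde b_t|)/n\big),$$

with $\alpha$ locally integrable and independent of $n$. Also $\nabla(w\eta_n)=\chi\cos(n\,\ell\cdot z)\,\ell+O(1/n)$. Hence, locally uniformly in probability,

$$\int_0^t\kappa_s(w\mathcal L\eta_n)(Z_s)\,ds=-M^n_t+o(1),\qquad M^n_t=\int_0^t\sqrt{\kappa_s}\,\chi(Z_s)\cos(ny_s)\,\ell^\top\sigma\,dW_s .$$

By Eq. (S1) and $\cos^2x=(1+\cos2x)/2$, we have $[M^n]_t\to\frac12\int_0^t\kappa_s\chi(Z_s)^2ds$ and $[M^n,W]_t\to0$.

Stable convergence holds jointly with $(s_j,t_j,\omega_j)$. Conditionally on the original space, the limit of $M^n_{t_j}-M^n_{s_j}$ is a centered Gaussian with variance $\frac12\int_{I_j}\kappa_t\chi(Z_t)^2dt$. Fatou's lemma, applied first for convergence in law and then to the sum over $j$, gives

$$\liminf_n\mathcal J(\eta_n)\ge\frac12\int\psi^2\,dm .$$

Thus $\int\psi^2dm\le\frac12C_2\int\psi^2d\pi$ for every $\psi$. ∎

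**Proposition S1 (Optimal sampler).** *Let $a=\lambda T$ and $K_c^*=2(\lambda+c)/(\lambda^2T)$.*

*(a) In (O) and (U), every sampler has $\mathcal K_c\ge2\Theta_c/T\ge K_c^*$.*

*(b) In (O), the conditioned sampler has $\mathcal K_c=K_c^*$ if $a\le1$. The equilibrium sampler of length $T$ has $\mathcal K_c\le(1+a/2)K_c^*$ for all $T$.*

*(c) In (O) and (U), let $c>0$, $0<\epsilon\le1$ and $\overline{\mathcal J}=T^{-1}\int_0^T\mathcal J_s\,ds$. The mixture of equilibrium samplers with loss $\mathcal J_T+\epsilon\overline{\mathcal J}$ has*

$$\mathcal K_c\le(1+\epsilon)\Big(1+\frac2{cT}\Big)\bigg(\sqrt{\frac{2\Theta_c}T}+\sqrt{\frac{2(1+cT)}\epsilon}\bigg)^2 .$$

*(d) In (O), suppose $\mathcal J$ is finite and positive definite. There is an affine line in $\mathcal H$ on which the minimizer $\hat\eta$ of $\mathcal J$ has $\mathcal E(\hat\eta)=\nu$, while $\min\mathcal E<2a\nu$.*

*Proof.* (a) The Cauchy–Schwarz inequality on each segment bounds the loss by a pointwise residual, as in [16]. Combined with Lemma S1, this gives

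$$C_1\|\eta\|_c^2\le\mathcal J(\eta)\le T\int(\mathcal L\eta)^2dm\le\tfrac12C_2T\,\|\mathcal L\eta\|^2 .$$

Divide by $\|\mathcal L\eta\|^2$ and take the supremum over $\eta$.

(b) Write $g=-\mathcal L\eta$. By stationarity and the Markov property, both losses have the form

$$2\int_0^T(T-t)\,e^{\vartheta t}\langle g,P_tg\rangle\,dt . \tag{S2}$$

The equilibrium sampler has $\vartheta=0$. The conditioned sampler has $\vartheta=\lambda$, up to the constant factor $\|\phi\|^{-2}$.

Expand $\eta$ in orthonormal Dirichlet eigenfunctions, with eigenvalues $\lambda_i\ge\lambda$ and coefficients $\eta_i$. Then Eq. (S2) equals $2T\sum_i\gamma_i(\lambda_i+c)\eta_i^2$, where

$$\gamma_i=\frac{\lambda_i}{\lambda_i+c}\;\lambda_iT\,H\big((\lambda_i-\vartheta)T\big),\qquad H(y)=\frac{y-1+e^{-y}}{y^2},\quad H(0)=\frac12 .$$

For $y\ge0$ we have $1/(y+2)\le H(y)\le1/(y+1)$. The upper bound is equivalent to $(1+y)e^{-y}\le1$. The lower bound is equivalent to $y-2+(2+y)e^{-y}\ge0$, which follows by integrating that inequality.

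For $\vartheta=\lambda$ and $a\le1$, put $y=(\lambda_i-\lambda)T$. Then

$$\frac a2\le\frac{y+a}{y+2}\le\lambda_iT\,H(y)\le\frac{y+a}{y+1}\le1 .$$

Hence $1/K_c^*\le\gamma_i\le1$, and (a) gives equality. For $\vartheta=0$, the same bounds give $a/(a+2)\le\lambda_iT\,H(\lambda_iT)\le1$, which proves the second claim.

(c) Define

$$r_s=\eta-P_s\eta,\qquad \bar\eta_s=\frac1s\int_0^sP_t\eta\,dt,\qquad d_s=\eta-\bar\eta_s=\frac1s\int_0^sr_t\,dt .$$

Then $-\mathcal L\bar\eta_s=r_s/s$. Equation (S2) with $\vartheta=0$ does not require reversibility, and integrating it by parts gives $\mathcal J_s=2s\langle g,d_s\rangle$. Therefore

$$\mathcal J_s=2s\,\mathcal E(d_s)+2\langle d_s,r_s\rangle,\qquad s\,\mathcal E(\bar\eta_s)=\langle\bar\eta_s,r_s\rangle\le2\|\eta\|^2 . \tag{S3}$$

For $s\le T$, the triangle inequality for $\mathcal E^{1/2}$ yields the upper bound

$$\mathcal J_s\le2s\mathcal E(\eta)+4\sqrt{2s\mathcal E(\eta)}\,\|\eta\|+2\langle\eta,r_s\rangle\le\big(\sqrt{2s\mathcal E(\eta)}+2\|\eta\|\big)^2\le\Big(2T+\frac4c\Big)\|\eta\|_c^2 .$$

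For the lower bound, the residual of the piece starting at time zero has conditional mean $-r_s(Z_0)$. Thus $\|r_s\|^2\le\mathcal J_s$. It follows that $\|d_T\|^2\le\overline{\mathcal J}$ and $\|\bar\eta_T\|_c^2\le\Theta_c\mathcal J_T/T^2$. Equation (S3) then gives $2T\mathcal E(d_T)\le2\mathcal J_T+\overline{\mathcal J}$. Hence

$$\|\eta\|_c\le\|\bar\eta_T\|_c+\|d_T\|_c\le\bigg(\frac{\sqrt{\Theta_c}}T+\sqrt{\frac{1+cT}{\epsilon T}}\bigg)\big(\mathcal J_T+\epsilon\overline{\mathcal J}\big)^{1/2}.$$

Combining the two bounds proves (c).

(d) We use the extremal configuration of the Kantorovich inequality. By (a), some plane in $\mathcal H$ has condition number $K>2/a-2$. Choose coordinates on it with $\mathcal E=x_1^2+x_2^2$ and $\mathcal J\propto x_1^2+Kx_2^2$.

On the line $x_1+\sqrt Kx_2=2$, the minimizer of $\mathcal J$ is $(1,K^{-1/2})$, where $\mathcal E=(K+1)/K$. The minimum of $\mathcal E$ on the line is $4/(K+1)$. Their ratio is $(K+1)^2/(4K)>(K+2)/4>1/(2a)$. Rescale the line so that $\mathcal E(\hat\eta)=\nu$. ∎

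**Remark S1 (Scope of Proposition S1).** The conditioned sampler requires $\phi$, so it is a benchmark rather than an algorithm. It also uses $w\ne1$. Within the original class $w=1$, parts (a) and (b) place the optimal $\mathcal K$ in (O) between $2/a$ and $2/a+1$. In (c), fix $c$ and $T$, let $\lambda\to0$, and let $\epsilon\to0$ slowly. The upper bound is then $1+2/(cT)+o(1)$ times the lower bound $2\Theta_c/T$.

## S2 Stability of the detached update

### S2.1 Overdamped dynamics

Suppose $\kappa=1$, $Z_0\sim\mu$ and the segment is $[0,T\wedge\tau]$. For $\eta\in C^2(\overline\Omega)$, bounded convergence gives

$$\mathcal D_0(\eta):=\lim_{T\to0}\frac{\mathcal D(\eta)}T=-\int\eta\,\mathcal L\eta\,d\mu .$$

**Proposition S2 (Sharp stability thresholds).** *In setting (O):*

*(a) For the equilibrium sampler of length $T$, the form $\mathcal D$ is symmetric and satisfies Eq. (8).*

*(b) Let $\mu\propto e^{-\beta\widetilde U}$ on $\Omega$, with $\widetilde U$ smooth on $\overline\Omega$. Let $\widetilde\lambda$ be the principal Dirichlet eigenvalue of overdamped dynamics in $\widetilde U$. Then Eq. (9) holds. Conversely, there are examples with $\widetilde\lambda/\lambda$ arbitrarily close to $4$ in which $\mathcal D_0$ is positive definite.*

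*(c) Let $\mu\propto[q(1-q)]^\alpha\pi$ with $\alpha\ge0$. Then $\mathcal D_0\ge0$ on $C_c^\infty(\Omega)$ if and only if $\alpha\le1$.*

*Proof.* (a) Only a piece that ends inside $\Omega$ at time $T$ contributes to the endpoint term. With $g=-\mathcal L\eta$ and $x_i=\lambda_iT$,

$$-\mathbb E\sum_jR_j(\eta)\,\xi(Z_{t_j})=\int_0^T\langle g,P_t\xi\rangle\,dt=\sum_i(1-e^{-x_i})\,\eta_i\xi_i .$$

Adding the polarization of Eq. (S2) gives $\mathcal D(\eta,\xi)=\sum_i(2x_i-1+e^{-x_i})\eta_i\xi_i$. The claim follows from $x\le2x-1+e^{-x}\le2x$.

(b) For $\eta=\phi^2$ we have $\mathcal L\eta=-2\lambda\phi^2+|\sigma^\top\nabla\phi|^2$. This gives the pointwise identity

$$-\eta\,\mathcal L\eta=2\lambda\eta^2-\tfrac14|\sigma^\top\nabla\eta|^2 .$$

Integrate against $\mu$. Rayleigh's inequality $\frac12\int|\sigma^\top\nabla\eta|^2d\mu\ge\widetilde\lambda\int\eta^2d\mu$ then yields Eq. (9).

For the converse, write $\mu=\rho\pi$ and $\psi=\sqrt\rho\,\eta$. Integration by parts gives

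$$\beta\,\mathcal D_0(\eta)=\int\nabla\eta\cdot\nabla(\rho\eta)\,d\pi=\int\Big(|\nabla\psi|^2-\tfrac14|\nabla\log\rho|^2\psi^2\Big)d\pi . \tag{S4}$$

Take $\beta=1$, $U(z)=z$ and $\widetilde U(z)=2z$ on an interval. Let $\lambda_0$ be the principal Dirichlet eigenvalue of $-\partial_z^2$ there. Then $\lambda=\frac14+\lambda_0$ and $\widetilde\lambda=1+\lambda_0$. Equation (S4) becomes

$$\mathcal D_0(\eta)=\mathcal E(\psi)-\tfrac14\|\psi\|^2\ge\lambda_0\|\psi\|^2 .$$

As the interval grows, $\lambda_0\to0$ and $\widetilde\lambda/\lambda\to4$.

(c) We use the construction of Hardy weights from two positive harmonic functions [17]. Let $h=\sqrt{q(1-q)}$. Since $\mathcal Lq=0$, we have $-\beta\mathcal Lh/h=|\nabla q|^2/(4h^4)$. Thus, for compactly supported $\psi$,

$$\int\Big(|\nabla\psi|^2-\frac{|\nabla q|^2}{4h^4}\psi^2\Big)d\pi=\int h^2\,|\nabla(\psi/h)|^2\,d\pi\ge0 .$$

In Eq. (S4), $\frac14|\nabla\log\rho|^2=\alpha^2(1-2q)^2|\nabla q|^2/(4h^4)$. This proves nonnegativity for $\alpha\le1$.

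For $\alpha>1$, take $\psi=F(q)$ with $F\in C_c^\infty(0,1)$. By the divergence theorem, $q$ maps the measure $\beta^{-1}|\nabla q|^2\pi$ to $\nu\,dy$ on $(0,1)$. Hence

$$\mathcal D_0(\eta)=\nu\int_0^1\Big(F'(y)^2-\frac{\alpha^2(1-2y)^2}{4y^2(1-y)^2}F(y)^2\Big)dy .$$

The constant $1/4$ in Hardy's inequality is sharp for functions supported arbitrarily close to zero. Some choice of $F$ therefore makes the integral negative. ∎

### S2.2 General controls and finite segments

We now treat both (O) and (U). A *run* follows $dZ=(b+\sigma u_t)\,dt+\sigma\,dW$ from any initial law in $\Omega$, with $u$ progressively measurable. It is cut at stopping times $0=t_0\le\dots\le t_n=\zeta\le\tau$, and all its segments enter the update. Restarts are represented by the initial law and the choice of $\zeta$. We assume that, almost surely,

$$t_j-t_{j-1}\le T,\qquad \frac12\int_{t_{j-1}}^{t_j}|u_t|^2dt\le\varepsilon .$$

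Let $\varsigma$ be the first time the run is in the trap. Let $p=\mathbb P(\varsigma<\zeta=\tau)$ be the probability that it visits the trap and then commits, and assume $p>0$. The speed-up and the cost per escape are

$$S=\frac p{\lambda\,\mathbb E\zeta},\qquad k=\frac1{2p}\,\mathbb E\int_{\varsigma\wedge\zeta}^\zeta|u_t|^2\,\mathbf 1_{\{\phi(Z_t)<1/2\}}\,dt .$$

This definition of $k$ counts only control applied outside the trap, so the bound below also holds with the total cost.

**Proposition S3 (Speed limit under stability).** *Let $\lambda T\le1$, and set*

$$\varrho=e^{-2\lambda T-4\varepsilon},\qquad \delta=\varrho/4,\qquad \eta_*=(1-\delta)\phi+\delta\phi^2 .$$

*(a) Every run satisfies*

$$\mathcal D(\eta_*)\le3\lambda\,\mathbb E\zeta-\frac{\varrho^2}4\,Y,\qquad Y=\mathbb E\int_0^\zeta\big(\phi^2|\sigma^\top\nabla\phi|^2\big)(Z_t)\,dt .$$

*(b) If $\mathcal D(\eta_*)\ge0$, then $S\le\varrho^{-2}(1538+6144\,k)$.*

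*Proof.* (a) Write $X_t=\phi(Z_t)$ and $\Sigma_t=\sigma^\top\nabla\phi(Z_t)$, so that

$$dX=(-\lambda X+\Sigma\cdot u)\,dt+\Sigma\cdot dW .$$

Fix one segment. Let $X_+$ be the value of $X$ at its end, and let $V=\int|\Sigma|^2dt$ over the segment. For a time $t$ in the segment, put $\Lambda_s=\int_t^s(2\lambda+2|u_r|^2)\,dr$. Then $1\le e^{\Lambda_s}\le\varrho^{-1}$ for $s\in[t,t_j]$. The bounded process $e^{\Lambda}X^2$ has drift

$$\tfrac12e^{\Lambda}\big(|2Xu+\Sigma|^2+|\Sigma|^2\big)\ge\tfrac12|\Sigma|^2 .$$

Localize to compact subsets of $\Omega$, and pass to the limit by bounded and monotone convergence. On $\{t_{j-1}\le t<t_j\}$, this gives

$$X_t^2+\frac12\,\mathbb E\Big[\int_t^{t_j}|\Sigma_s|^2ds\,\Big|\,\mathcal F_t\Big]\le\varrho^{-1}\,\mathbb E[X_+^2\mid\mathcal F_t].$$

The same argument started at $t_{j-1}$ shows that $\mathbb EV\le2/\varrho$. Multiply the inequality by $|\Sigma_t|^2$, integrate over the segment and take expectations. If $Y_j$ denotes the segment's contribution to $Y$, we obtain

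$$Y_j+\tfrac14\,\mathbb EV^2\le\varrho^{-1}\,\mathbb E[VX_+^2]<\infty . \tag{S5}$$

The residual on this segment is $R_j(\eta_*)=\delta V-N$, where

$$0\le N=\lambda\int_{t_{j-1}}^{t_j}\big((1-\delta)X+2\delta X^2\big)dt\le\tfrac54\lambda\,(t_j-t_{j-1}).$$

Since $\phi^2\le\eta_*\le1$, the segment contributes at most

$$\mathbb E[N^2+N]+\delta^2\,\mathbb EV^2-\delta\,\mathbb E[VX_+^2]$$

to $\mathcal D(\eta_*)$. By Eq. (S5) and $\delta=\varrho/4$, the last two terms sum to at most $-\varrho^2Y_j/4$. Since $\lambda T\le1$, we also have $N^2+N\le3\lambda(t_j-t_{j-1})$. Summing over $j$ proves (a).

(b) Put $x=\lambda\,\mathbb E\zeta$. Part (a) gives $Y\le12\varrho^{-2}x$.

Let $\Psi(y)=(1-4y^2)_+^2$. This function is $C^1$ and piecewise $C^2$, vanishes for $y\ge1/2$, and has $\Psi(0)=1$. On $[0,1/2)$ it satisfies

$$|y\Psi'|\le1,\qquad |\Psi'|\le16y,\qquad \Psi''\le128y^2 .$$

Apply Itô's formula to $\Psi(X)$ between $\varsigma\wedge\zeta$ and $\zeta$. The increment is nonnegative, and it equals one when the run visits the trap and then commits. The martingale term has mean zero because $Y<\infty$. The Cauchy–Schwarz inequality now gives

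$$p\le x+16\sqrt{2kp\,Y}+64\,Y\le769\,\varrho^{-2}x+\sqrt{6144\,\varrho^{-2}k\,x\,p}.$$

The square root is at most $p/2+3072\,\varrho^{-2}kx$. Rearranging proves (b), and hence Eq. (10). ∎

**Remark S2 (Scope of Proposition S3).** The constants are not optimized. The proposition covers force scaling in both settings, subject to the bound on the cost per segment. In (O) it also covers heating, after a time change. Heating in (U) is not a drift control, so only Proposition S1 applies to it.

*The linear order in $k$ is attained.* Take $\mathcal L=\frac12\partial_z^2$ on $(-1,1)$, with $Z_0=0$ and $u=M\operatorname{sign}(z)$. The occupation density up to $\tau$ is

$$m(z)=\frac{1-e^{-2M(1-|z|)}}{2M},$$

which is concave and has mass at most $1/M$. For short segments and long runs, $\mathcal D(\eta)$ converges to

$$-\int\eta\,\mathcal L\eta\,m\,dz=\frac12\int\eta'^2\,m\,dz-\frac14\int\eta^2\,m''(dz)>0$$

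for every nonzero smooth feature $\eta$. In this limit $\varepsilon=0$, $p=1$, $k\le M/2$ and $S\ge M/\lambda$, where $\lambda$ does not depend on $M$.

*The stability hypothesis excludes simple accelerating controls.* In (O), suppose $\Omega$ contains a well of depth $\Delta$, and start in the trap. Choose $\sigma u=\nabla U+\ell$ for a unit vector $\ell$. Then $\mathbb E\tau\le\operatorname{diam}\Omega$, so runs of length at most $2\operatorname{diam}\Omega$ have $p\ge1/2$. This gives

$$k=O(\beta),\qquad \varepsilon=O(\beta T),\qquad S\ge e^{\beta\Delta-o(\beta)}.$$

For any sufficiently small fixed $T$, the bound in (b) fails at large $\beta$. The detached update then diverges on the model $q+\theta\eta_*$.
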